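# What Should a Risk Head Learn? Worst-Case Event Recall of Graded Targets and Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A risk head scores one observation at a time, yet it is judged by the number of distinct failures it catches at a given false positive rate. We ask what fraction of the best possible event recall a perfectly trained head is sure to retain, and which training target maximizes that fraction. Let $H$ be the warning horizon. For a temporally graded target with area $Q$, used with logit noise bounded by $C$, the fraction is $\Theta(\min\{e^{2C}/H,\ Q/H,\ Q^{-1/2}\})$. With a plain cutoff, every such target therefore has order $1/H$. With randomized warnings, the binary label has order $H^{-1/2}$ and the best graded target has order $H^{-1/3}$, attained at area $H^{2/3}$. We then optimize over all scalar convex losses. The best fraction is $(1+o(1))\log\log H/\log H$, and it is attained by a head that learns a quantile of the time to failure. Two scores, or one score and a timer, suffice for a constant fraction.

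## 1 Introduction

Failure warning is evaluated in two units. A failure counts once, however many warnings precede it, while every warning during safe operation counts as a false positive. Hence even the exact probability of failure within the horizon need not be the right score.

Anonymous (2027) train a risk head on a target that rises toward failure, add three penalties, and bound the change to a binary logit. They identify the quantity that the graded target estimates, and they leave its effect on event recall to experiment. We study that effect in the population. How much should a target be graded, how large must the correction be, and can a different loss do better than every graded target?

We compare each perfectly trained head with the best causal warning rule that has the same observations and the same false positive rate. Our contributions are:

- A formula, tight up to an absolute constant, for the worst-case performance of every graded target at every noise bound. The target enters only through its area.
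- A limit of $(1+o(1))\log\log H/\log H$ for every scalar head trained with a convex pointwise loss, even if the loss is chosen with knowledge of the distribution.
- A quantile head that attains this limit, including the leading constant.
- Constant guarantees for rules with a second score or a timer, which show where the limit comes from.

## 2 Related Work

**Targets for early event prediction.** Temporal label smoothing is due to Yèche et al. (2023). Yèche et al. (2024) derive warnings from an estimated survival curve and favor imminent risk. Koshizuka & Yaguchi (2026) ask which risk a tokamak disruption predictor should learn, and compare binary, survival, and smoothed targets. These papers and Anonymous (2027) are the closest to ours. Their comparisons of event recall are empirical. We know of no earlier worst-case comparison of training losses under this metric.

**Alarm policies.** Classical optimal alarm theory applies a Neyman–Pearson criterion to a single decision time (de Maré, 1980; Martin, 2010), so repeated warnings are not treated as redundant. Damera Venkata & Bhattacharyya (2022) treat intervention as optimal stopping. Silencing a system after a warning is established practice (Hyland et al., 2020). Kim et al. (2022) observed that random scores can do well when one hit earns credit for a whole event. The same effect is why randomization helps here.

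**Elicitation and online algorithms.** Minimizers of expected losses obey convexity constraints, which can force the use of several outputs (Lambert et al., 2008; Frongillo & Kash, 2021). We use one such standard constraint and determine its cost in event recall. A warning also resembles a permit of fixed duration (Meyerson, 2005). Replacing memory by randomness is a classical idea in online algorithms (Raghavan & Snir, 1994), as is the geometric growth argument in Appendix C.1. Shen et al. (2025) analyze online decisions made from calibrated predictions. Here we optimize over what is predicted.

## 3 Problem formulation

An *instance* is a finite probability space with a filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_n$ and a stopping time $T\in\{1,\dots,n,\infty\}$. The filtration is the observed history and $T$ is the failure time. The value $\infty$ means that the asset does not fail. The *decision times* are the integers $0\le t<\min(T,n)$, and sums over $t$ range over these times. No model of degradation is assumed.

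Fix an integer horizon $H\ge1$. The warning window is $W=\{t\ge0:t<T\le t+H\}$. A *rule* $A$ chooses $A_t\in\{0,1\}$ using $\mathcal F_t$ and independent randomness. Define

$$R(A)=\Pr(A_t=1\text{ for some }t\in W),\qquad F(A)=\mathbb E\sum_t A_t\mathbf 1\{T>t+H\}.$$

These are event recall and false positive rate, up to denominators that do not depend on the rule.

Let $\mathrm{OPT}(B)$ be the supremum of $R$ over all rules with $F\le B$. Let $V_{\mathcal C}(B)$ be the same supremum over a class $\mathcal C$. The *guarantee* of the class is

$$\rho(\mathcal C)=\inf\frac{V_{\mathcal C}(B)}{\mathrm{OPT}(B)},$$

where the infimum is over all instances and all budgets $B\ge\Pr(T<\infty)>0$. Such a budget permits at least one false-warning point per failure. Only the lower bound in Theorem 1 uses this restriction. Our other lower bounds hold for every $B>0$.

We write $\mu_t$ for the conditional law of $T-t$ given $\mathcal F_t$, and

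$$h_t=\Pr(T=t+1\mid\mathcal F_t),\qquad p_t=\Pr(T\le t+H\mid\mathcal F_t).$$

A rule is *pointwise* if, given the trajectory, its warnings are independent with $\mathcal F_t$-measurable probabilities $\pi_t$. Logarithms are natural.

## 4 Method

### 4.1 Graded heads

A *graded target* satisfies $1=q(1)\ge\dots\ge q(H)\ge0$ and vanishes beyond $H$. Its *area* is $Q=\sum_d q(d)$. The binary label has $Q=H$. With observations weighted equally, cross-entropy is minimized by

$$s_t=\mathbb E[q(T-t)\mid\mathcal F_t].$$

For $C\in[0,\infty)$, consider the pointwise rules $\pi_t=g(s_t)$ whose link $g$ is nondecreasing and satisfies, for some cutoff $\eta$,

$$g(s)=0\ \text{ if }\operatorname{logit}s<\eta-C,\qquad g(s)=1\ \text{ if }\operatorname{logit}s>\eta+C.$$

Such a rule adds independent noise in $[-C,C]$ to the logit and applies a cutoff, breaking ties at random. The case $C=0$ is the usual threshold rule. For $C=\infty$ we allow every nondecreasing link. Denote the guarantee by $\rho(q,C)$.

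We also consider the three penalties of Anonymous (2027). With $\Delta$ denoting the change between consecutive decision times, they are:

- the average of $s_t^2$ where the target is zero;
- the average of $(\Delta s-\Delta q)^2$;
- the average of $(-\Delta s)_+^2$ where $\Delta q>0$.

### 4.2 Convex heads

A *convex head* has a loss $\ell(y,d)$, where $d$ is the remaining time and the output $y$ lies in a compact interval. For each $d$, the loss is convex and lower semicontinuous in $y$, and finite in the interior of the interval. Let $\Gamma(\mu)$ be the smallest minimizer of the expected loss under $\mu$. The head warns with probability

$$\pi_t=g(\Gamma(\mu_t))$$

for a monotone link $g$. This class includes graded and class-weighted cross-entropy, label smoothing, the first penalty above, and regression of capped remaining useful life. Denote its guarantee by $\rho_{\rm cvx}(H)$. Both the loss and the link may depend on the instance and the budget.

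### 4.3 A quantile head

For $\theta>0$ and $y\in[1,H+1]$, use the following variant of the quantile loss of Koenker & Bassett (1978):

$$\ell_\theta(y,d)=\begin{cases}(y-d)_+,&d\le H,\\ \theta\,(H+1-y),&d>H.\end{cases}$$

The right derivative of its conditional expectation at $y<H+1$ is $\Pr(T-t\le y\mid\mathcal F_t)-\theta(1-p_t)$. The smallest minimizer is therefore

$$D_t=\min\{d\in\{1,\dots,H\}:\Pr(T-t\le d\mid\mathcal F_t)\ge\theta(1-p_t)\},\tag{1}$$

with $D_t=H+1$ if the set is empty. Thus the head reports how long it takes for a given amount of risk to accumulate. For parameters $0<c\le a\le1$, it uses the link

$$g(1)=a,\qquad g(d)=c/d\quad(2\le d\le H),\qquad g(H+1)=0.\tag{2}$$

For example, risk that accumulates in five steps produces warnings four times as often as the same risk spread over twenty. The parameter $\theta$ sets the operating point.

## 5 Statistical properties

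**How much to grade.** The first result covers all graded targets and noise bounds.

**Theorem 1 (Graded heads).** *For every $H$, every graded target $q$, and every $C\in[0,\infty]$,*

$$\frac1{11}\min\Big\{\frac{e^{2C}}H,\ \frac QH,\ \frac1{\sqrt Q}\Big\}\ \le\ \rho(q,C)\ \le\ \min\Big\{\frac{e^{2C}}H,\ \frac QH,\ \frac2{\sqrt Q}\Big\}.$$

*The upper bound $e^{2C}/H$ also holds when the noise is replaced by any causal logit correction bounded by $C$. All three upper bounds persist if the score minimizes cross-entropy plus the penalties of Section 4.1, with fixed nonnegative coefficients.*

Each term reflects a different obstacle. A small correction cannot suppress repeated warnings on a high-risk asset. A small area undervalues risk that is spread across the window. A large area gives a brief, serious risk the same score as a weak, persistent one.

Balancing the last two terms gives

$$\sup_q\rho(q,\infty)=\Theta(H^{-1/3}).$$

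This order is attained exactly when $Q=\Theta(H^{2/3})$ and $C\ge\frac13\log H-O(1)$. An exponential target with inner horizon one and decay rate $H^{-2/3}$ has the right area. So does a binary label with horizon $\lceil H^{2/3}\rceil$. In particular, matching the training label to the evaluation window loses a factor of order $H^{1/6}$.

**The best convex loss.** A different loss removes the polynomial dependence on $H$.

**Theorem 2 (Convex heads).** *As $H\to\infty$,*

$$\rho_{\rm cvx}(H)=(1+o(1))\,\frac{\log\log H}{\log H}.$$

*The lower bound is attained by the quantile head, with $a$ and $c$ depending only on $H$, and with $\theta$ and a scale factor for the link chosen to meet the budget. The upper bound holds for every pointwise rule whose warning probability is a quasiconvex function of $\mu_t$.*

The hard instances place equal amounts of risk at geometrically spaced times. Between two of these times, the conditional law is a mixture of a small nearby risk and several distant ones. A convex head that warns there must also warn on one of the components, where warnings are wasteful.

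**Going beyond one pointwise score.** Let $I_t=\mathbf 1\{p_t\ge\theta(1-p_t)\}$. To *thin* a rule is to keep each warning independently with a fixed probability.

**Proposition 1 (A second score or a timer).** *Allow thinning and a choice of $\theta>0$.*

1. *The pointwise rules $\pi_t=I_t\,h_t/p_t$, with $\pi_t=0$ when $I_t=0$, have guarantee at least $1/6$.*
2. *The rules that warn when $I_t=1$ and no warning was issued in the preceding $H-1$ steps have guarantee at least $1/2$.*

Table 1 collects the results. Appendices A–D contain the proofs.

**Table 1:** Worst-case fraction of optimal event recall at the same false positive budget.

| Learned quantity | Decision | Guarantee |
|---|---|---|
| Any graded or binary risk | Cutoff | $\Theta(H^{-1})$ |
| Binary risk | Randomized | $\Theta(H^{-1/2})$ |
| Best graded risk | Randomized | $\Theta(H^{-1/3})$ |
| Best convex head (a quantile) | Randomized | $(1+o(1))\log\log H/\log H$ |
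| Hazard and binary risk | Randomized | $\Theta(1)$ |
| Binary risk | Cutoff with timer | $\Theta(1)$ |

## 6 Discussion

The results concern exact population minimizers and worst-case distributions. They do not measure estimation error, precision, or lead time. With a plain cutoff, all graded targets have guarantees of the same order. The gains reported for smoothing under that rule must therefore come from other sources, such as the structure of the datasets or easier training.

The separations in Table 1 are asymptotic. Our constants do not rank the scalar heads at $H=30$, and the error term in Theorem 2 decays slowly. Since $H$ counts decisions per window, it grows with the sampling rate even when the physical horizon is fixed. Where a timer is acceptable, Proposition 1 indicates that it is worth more in the worst case than any choice of scalar loss.

## 7 Conclusion

For randomized pointwise warnings, a graded target helps through its area, and the best area has order $H^{2/3}$. Every graded target still loses a polynomial factor in the horizon. Learning a quantile of the remaining time reduces the loss to $\log H/\log\log H$, and no scalar convex loss does asymptotically better.

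## AI use statement

An AI system developed the arguments and wrote this paper. The proofs have not been machine-checked, and no experiments were run.

## A Comparison with an arbitrary rule

For a pointwise rule $A$, put $\Lambda=\sum_{t\in W}\pi_t$. Conditional independence gives

$$R(A)\ge\mathbb E[1-e^{-\Lambda}].\tag{3}$$

For $a\in(0,1]$ and a decision time $\tau$, define the event

$$\mathcal M_\tau=\Big\{\tau\in W,\ \sum_{t=\tau}^{T-1}\pi_t<a\Big\}.$$

If another rule $A^*$ catches a failure by warning at $\tau$, then either $\Lambda\ge a$ or $\mathcal M_\tau$ occurs. Hence

$$R(A^*)\le\Pr(\Lambda\ge a)+\mathbb E\sum_\tau A^*_\tau\Pr(\mathcal M_\tau\mid\mathcal F_\tau).\tag{4}$$

**Lemma 1 (Meeting the budget).** *Let $\mathcal C$ be closed under thinning. Suppose that for each $\theta>0$ it contains a rule $A^\theta$ with*

$$\theta F(A^\theta)\le\alpha R(A^\theta),\qquad R(A^*)\le\beta R(A^\theta)+\gamma\theta F(A^*)\quad\text{for every rule }A^*.$$

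*Then $V_{\mathcal C}(B)\ge\mathrm{OPT}(B)/(\beta+\alpha\gamma)$ for every $B>0$.*

*Proof.* Write $V=V_{\mathcal C}(B)$. Thinning with probability $u$ multiplies $F$ by $u$ and $R$ by at least $u$. If $F(A^\theta)>B$, thinning to the budget gives $V\ge\theta B/\alpha$. So for every $\theta>\alpha V/B$, the rule $A^\theta$ is within budget, and $\mathrm{OPT}(B)\le\beta V+\gamma\theta B$. Let $\theta$ decrease to $\alpha V/B$. □

If $\theta$ is calibrated so that $F(A^\theta)=B$, the two hypotheses show directly that $A^\theta$ itself attains this fraction.

## B Proof of Theorem 1

### B.1 Lower bound

Put $\kappa=\min(e^{2C},Q)$ and $x_t=s_t/(1-s_t)\in[0,\infty]$. For $u>0$, set

$$\pi_t=0\ \text{ if }x_t<u/\kappa,\qquad \pi_t=\min(1,x_t/u)\ \text{ if }x_t>u/\kappa.$$

At equality, use a fixed value in $[0,1/\kappa]$. This rule $A$ belongs to the class because $\log\kappa\le2C$.

**Calibration.** We have $F(A)\to0$ as $u\to\infty$, since $s_t=1$ implies $p_t=1$. As a function of $u$, $F(A)$ is continuous except at finitely many jumps, and the value at equality interpolates each jump. So either some choice gives $F(A)=B$, or every choice is within budget. In the second case, a small $u$ makes the rule warn whenever $s_t>0$. It then catches every failure, because $s_{T-1}\ge h_{T-1}>0$ almost surely on $\{T<\infty\}$. We may therefore assume $F(A)=B$.

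**False warnings.** Let $S=\mathbb E\min(1,\Lambda)$. When $\pi_t>0$, we have $1-p_t\le1-s_t=s_t/x_t$ and $\pi_t/x_t\le\min(1,\kappa\pi_t)/u$. Thus

$$B\le\frac1u\,\mathbb E\sum_{t\in W}q(T-t)\min(1,\kappa\pi_t)\le\frac1u\,\mathbb E\min(Q,\kappa\Lambda)\le\frac{QS}u.\tag{5}$$

**Missed failures.** We claim that

$$\Pr(\mathcal M_\tau\mid\mathcal F_\tau)\le ua+\frac{2Hu}{Q\kappa}.\tag{6}$$

The part of $\mathcal M_\tau$ on which $x_{T-1}>u/\kappa$ has conditional probability

$$\mathbb E\Big[\sum_{\tau\le t<\tau+H}h_t\,\mathbf 1\Big\{x_t>u/\kappa,\ \sum_{j=\tau}^t\pi_j<a\Big\}\ \Big|\ \mathcal F_\tau\Big].$$

In each nonzero term $\pi_t<1$, so $h_t\le s_t\le x_t=u\pi_t$. The sum is therefore at most $ua$.

The remaining part lies in $G=\{\tau\in W,\ x_{T-1}\le u/\kappa\}$. For each integer $j$ with $|j-\tau|<H$, let $\sigma_j$ be the first decision time $t\ge\max(j,\tau)$ with $x_t\le u/\kappa$, or $\infty$ if there is none. On $G$, every $j\in\{T-H,\dots,T-1\}$ is in this range and satisfies $j\le\sigma_j<T$. Since $q$ is nonincreasing,

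$$Q\,\mathbf 1_G\le\sum_{j:\,\sigma_j<\infty}q(T-\sigma_j).$$

Each $\sigma_j$ is a stopping time, and $s_{\sigma_j}\le u/\kappa$ when it is finite. Each of the fewer than $2H$ terms thus has conditional expectation at most $u/\kappa$. This proves (6).

**Comparison.** Let $F(A^*)\le B$. We may assume that the warnings of $A^*$ are at least $H$ steps apart. To arrange this, after a warning at $\sigma$, postpone all warnings in $(\sigma,\sigma+H)$ to a single warning at $\sigma+H$, issued only if that is a decision time. A failure caught by a postponed warning is caught at $\sigma$ or at $\sigma+H$. Each new false warning comes from a distinct old false warning.

At most one warning now lies in $W$, so $\mathbb E\sum_\tau A^*_\tau=F(A^*)+R(A^*)\le2B$. Equations (4)–(6) give

$$R(A^*)\le\frac Sa+2Bu\Big(a+\frac{2H}{Q\kappa}\Big)\le S\Big(\frac1a+2Qa+\frac{4H}\kappa\Big).$$

Take $a=(2Q)^{-1/2}$. By (3), $S\le\frac e{e-1}R(A)$. Since $\frac e{e-1}(2\sqrt2+4)<11$, we obtain $R(A^*)\le11\max(\sqrt Q,H/\kappa)\,R(A)$. □

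### B.2 Upper bounds

Each instance is a mixture of asset types. The type is revealed at time zero, and afterwards only survival is observed. We use unnormalized weights, which rescale $R$, $F$, and $B$ equally. There are two kinds of type:

- Type $\mathsf U(c)$ fails at each time $1,\dots,n$ with probability $c\varepsilon$, and otherwise never fails.
- Type $\mathsf S(b)$ fails at time one with probability $b\varepsilon$, and otherwise never fails.

Let $\varepsilon\to0$ with all other parameters fixed. The condition $B\ge\Pr(T<\infty)$ then holds. The initial score of $\mathsf S(b)$ is $b\varepsilon$. The scores of $\mathsf U(c)$ are at most $(1+o(1))cQ\varepsilon$, with equality for $t\le n-H$. Let $\pi$ denote the head's initial warning probability on $\mathsf S(b)$.

**The bound $2/\sqrt Q$.** Give weight one to $\mathsf U(1)$ and weight $w$ to $\mathsf S(b)$, with $b<Q$, $n>H$, and $B=w$. Warning once on $\mathsf S(b)$ gives $\mathrm{OPT}\ge wb\varepsilon$. By monotonicity, the head warns on $\mathsf U(1)$ with probability at least $\pi$ at each $t\le n-H$. The budget forces $\pi\le(1+o(1))w/(n-H)$. Since $R\le n\varepsilon+\pi wb\varepsilon$, the ratio is at most

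$$\frac n{wb}+\frac w{n-H}+o(1).$$

Take $w=n/\sqrt Q$, then let $n\to\infty$ and $b\uparrow Q$.

**The bound $Q/H$.** Use the same types with $b>Q$, $n=H$, and $B=1$. One initial warning on $\mathsf U(1)$ gives $\mathrm{OPT}\ge H\varepsilon$. The budget forces $\pi\le(1+o(1))/w$, and every warning probability on $\mathsf U(1)$ is at most $\pi$. Hence $R\le\pi wb\varepsilon+H^2\pi\varepsilon$, and the ratio is at most $b/H+H/w+o(1)$. Let $w\to\infty$ and $b\downarrow Q$.

**The bound $e^{2C}/H$.** Let $n>H$ be a multiple of $H$, and let $c>e^{2C}$. Give weight one to $\mathsf U(c)$ and weight $H(n-H)/n$ to $\mathsf U(1)$. Take $B=n-H$. Warning on $\mathsf U(1)$ every $H$ steps gives $\mathrm{OPT}\ge H(n-H)\varepsilon$.

Consider any correction bounded by $C$. If the rule ever warns on $\mathsf U(1)$, then $\eta-C\le\log(Q\varepsilon)+o(1)$. The logit of $\mathsf U(c)$ then exceeds $\eta+C$ at every $t\le n-H$. This forces $F\ge(1-o(1))(n-H+1)>B$. A rule within budget therefore has $R\le nc\varepsilon$. Let $n\to\infty$ and $c\downarrow e^{2C}$.

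**The penalties.** These arguments are unchanged if every score moves by $o(\varepsilon)$. At the unpenalized score $s=O(\varepsilon)$, the first and third penalties are $O(\varepsilon^2)$. Given the type and survival to the second time of a pair, the mean of $\Delta q$ is $O(\varepsilon)$. By the bias–variance decomposition, the second penalty is a constant plus a nonnegative term that is $O(\varepsilon^2)$ at $s$.

The penalized minimizer $\hat s$ thus has excess cross-entropy $O(\varepsilon^2)$. Every state, meaning a type and a time, has probability bounded away from zero. In each state, therefore,

$$(\sqrt{s}-\sqrt{\hat s})^2\le\mathrm{KL}(\mathrm{Ber}(s)\,\|\,\mathrm{Ber}(\hat s))=O(\varepsilon^2).$$

Hence $\hat s=s+O(\varepsilon^{3/2})$, as required. □

## C Proof of Theorem 2

### C.1 The quantile head

Let $A$ be the rule (1)–(2). Fix $r>1$ and put $K=1+a/c$. We verify the hypotheses of Lemma 1 with

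$$\alpha=1+a+c\log H,\qquad\beta=1+\frac1a,\qquad\gamma=\frac{\log H+2rK}{\log r}+rK.\tag{7}$$

**False warnings.** Let $\Lambda'=\sum_{t\in W}g(D_t)\mathbf 1\{T-t\le D_t\}$. Warnings occur only when $D_t\le H$, so (1) gives $\theta F(A)\le\mathbb E\Lambda'$. Since $g$ is nonincreasing, $\Lambda'\le\sum_{d=1}^Hg(d)\le\alpha-1$. Equation (3), the bound $\Lambda'\le\Lambda$, and the inequality $1-e^{-x}\ge x/(1+x)$ yield

$$\theta F(A)\le\alpha R(A),\qquad\Pr(\Lambda\ge a)\le\beta R(A).$$

By (4), it remains to prove

$$\Pr(\mathcal M_\tau\mid\mathcal F_\tau)\le\gamma\theta\Pr(T>\tau+H\mid\mathcal F_\tau).\tag{8}$$

Each open interval $(t,t+D_t)$ carries little conditional risk. We cover the failures in $\mathcal M_\tau$ by at most $\gamma$ such intervals. They must be selected causally, because selection in hindsight would invalidate the conditional bound.

**Selecting intervals.** Call a decision time $t\in[\tau,\tau+H)$ *active* if $\sum_{j=\tau}^t\pi_j<a$. The active times form an initial segment of this range. At each of them $D_t\ge2$, since $g(1)=a$. Moreover,

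$$\sum_{t\text{ active}}\frac1{D_t}\le K.\tag{9}$$

Indeed, the terms with $D_t\le H$ sum to at most $a/c$, and there are at most $H$ terms with $D_t=H+1$.

Start a counter at $z_\tau=1$. *Select* an active time $t$ if $z_t=1$ or $D_t\ge rz_t$. Set $z'_t=D_t$ if $t$ is selected and $z'_t=z_t$ otherwise. Then set $z_{t+1}=z'_t-1$. In all cases,

$$z'_t\ge\max(2,z_t),\qquad D_t\le rz'_t,\qquad 1\le z_{t+1}\le H.$$

By induction, after step $t$ the selected intervals $(j,j+D_j)$ cover every integer in $(\tau,t+z'_t)$. In particular, they cover $t+1$. On $\mathcal M_\tau$ the time $T-1$ is active, so some selected interval contains $T$.

**Counting intervals.** The decrement at step $t$ lowers the logarithm of the counter by

$$\log\frac{z'_t}{z'_t-1}\le\frac2{z'_t}\le\frac{2r}{D_t}.$$

By (9), the total decrease is at most $2rK$. The counter starts at one and ends at most at $H$, so the total increase of its logarithm is at most $\log H+2rK$. Each selection with $D_t\ge rz_t$ contributes at least $\log r$ to this increase. Every other selection has $D_t<r$, and (9) allows at most $rK$ of these. On every trajectory there are thus at most $\gamma$ selections.

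**Summing the risk.** Let $\chi_t$ indicate that $t$ is selected. It is $\mathcal F_t$-measurable. Minimality in (1) gives

$$\Pr(T<t+D_t\mid\mathcal F_t)\le\theta(1-p_t)\le\theta\Pr(T>\tau+H\mid\mathcal F_t).$$

Therefore

$$\Pr(\mathcal M_\tau\mid\mathcal F_\tau)\le\mathbb E\Big[\sum_t\chi_t\mathbf 1\{T<t+D_t\}\,\Big|\,\mathcal F_\tau\Big]\le\theta\,\mathbb E\Big[\mathbf 1\{T>\tau+H\}\sum_t\chi_t\,\Big|\,\mathcal F_\tau\Big].$$

Since $\sum_t\chi_t\le\gamma$, this proves (8).

**Parameters.** Put $L=\log H$ and $\lambda=\log L$. For large $H$, choose

$$a=\lambda^2/L,\qquad c=1/(\lambda L),\qquad r=L/\lambda^5.$$

Then $K=1+\lambda^3$, $rK=O(L/\lambda^2)$, and $\log r=(1-o(1))\lambda$. In (7) we obtain $\alpha=1+o(1)$, $\beta=o(L/\lambda)$, and $\gamma=(1+o(1))L/\lambda$. Thinning only rescales the link, so Lemma 1 gives the lower bound. □

### C.2 A constraint on convex heads

The following standard fact is the only property of the loss that we need.

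**Lemma 2 (Quasiconvexity).** *Let $\pi=g\circ\Gamma$ be the warning probability of a convex head. If $\mu$ is a mixture of finitely supported laws $\mu^1,\dots,\mu^k$, then $\pi(\mu)\le\max_i\pi(\mu^i)$.*

*Proof.* The expected loss under $\mu^i$ is strictly decreasing to the left of $\Gamma(\mu^i)$ and nondecreasing to its right. The expected loss under $\mu$ is thus strictly decreasing up to $\min_i\Gamma(\mu^i)$ and nondecreasing from $\max_i\Gamma(\mu^i)$ onward. So $\Gamma(\mu)$ lies between these values. The link is monotone. □

### C.3 The hard instance

Take $n=H$ and reveal the type at time zero. A type is now a vector $v\in[0,\infty)^H$. Giving it weight $w$ means placing mass $w$ on $T=\infty$ and mass $w\varepsilon v_d$ on $T=d$. Let $\mu(v)$ be the normalized law and abbreviate $\pi(v)=\pi(\mu(v))$.

At time $t$, a surviving asset has conditional law $\mu(v^{(t)})$, where $v^{(t)}=(v_{t+1},\dots,v_H,0,\dots,0)$. Put $N(v)=\sum_{t=0}^{H-1}\pi(v^{(t)})$. The type contributes

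$$wN(v)\ \text{ to }F,\qquad\text{at most }\ w\varepsilon\|v\|_1\min(1,N(v))\ \text{ to }R.\tag{10}$$

If $v=\sum_i\omega_iv^i$ is a convex combination, then $\mu(v)$ is the mixture of the laws $\mu(v^i)$ with weights proportional to $\omega_i(1+\varepsilon\|v^i\|_1)$. Hence $\pi$ is quasiconvex in $v$.

**Construction.** Fix an integer $m\ge2$ and put $r=m^3\lceil\log H\rceil$. Let $J$ be the largest integer with $2r^J\le H$. For fixed $m$ and large $H$,

$$J=(1+o(1))\frac{\log H}{\log\log H},\qquad r\ge m^3J.$$

Put $x_k=m^{k+1}/(m-1)$, so that $\sum_{k\ge0}1/x_k=1$. Let $\delta_d$ be the $d$th unit vector, and let $w_0=m(J+J^2)$. The instance has the following types:

- *Main types* $v=\sum_{j=1}^J\delta_{t_j}$, of total weight one. The $t_j$ are independent and uniform on $\{r^j+1,\dots,2r^j\}$, and they are revealed as part of the type.
- Types $0$ and $x_0\delta_H$, each of weight $w_0$.
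- Types $x_k\delta_H$, of weight $m^{-2k}$, for $1\le k<J$.

Take $B=1$, with $\varepsilon$ small enough that the total failure mass is at most one. A single initial warning on each main type gives $\mathrm{OPT}\ge\varepsilon J$.

**Consequences of the budget.** Consider a head with $F\le1$, and put $N_k=N(x_k\delta_H)=\sum_{d=1}^H\pi(x_k\delta_d)$. By (10),

$$H\pi(0)\le1/w_0,\qquad N_0\le1/w_0,\qquad N_k\le m^{2k}\quad(1\le k<J).\tag{11}$$

The types other than the main ones contribute to $R$ at most

$$\varepsilon x_0+\varepsilon\sum_{k\ge1}m^{-2k}x_k=\varepsilon x_0\Big(1+\frac1{m-1}\Big).\tag{12}$$

**Warnings on the main types.** Set $t_0=0$. For $t_{i-1}\le t<t_i$,

$$v^{(t)}=\sum_{k=0}^{J-i}\frac1{x_k}\,\big(x_k\delta_{t_{i+k}-t}\big).$$

This is a convex combination of the vectors in parentheses and the zero vector. Quasiconvexity gives

$$\pi(v^{(t)})\le\pi(0)+\sum_{k=0}^{J-i}\pi(x_k\delta_{t_{i+k}-t}).\tag{13}$$

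For $t\ge t_J$ we have $v^{(t)}=0$. Now sum over $t$ and average over the main types.

For $k=0$, each $i$ contributes at most $N_0$. For $k\ge1$, put $j=i+k$ and enlarge the range of $t$ to $0\le t<2r^i$. Since $r\ge4$, the distance $t_j-t$ lies in $(2r^{j-1},2r^j]$. It takes each value with probability at most $r^{-j}$. The pair $(i,k)$ therefore contributes at most

$$2r^{-k}\sum_{2r^{j-1}<d\le2r^j}\pi(x_k\delta_d).$$

For fixed $k$, these ranges of $d$ are disjoint as $i$ varies. Using (11) and $m^2/r\le1/(mJ)$, we find

$$\mathbb E N(v)\le H\pi(0)+JN_0+2\sum_{k=1}^{J-1}r^{-k}N_k\le\frac{1+J}{w_0}+\frac2{(m-1)J}.$$

By (10), the main types contribute at most $\varepsilon J\,\mathbb EN(v)\le\varepsilon\big(\frac1m+\frac2{m-1}\big)$ to $R$.

Together with (12), this gives $R\le(1+O(1/m))\,\varepsilon$, with an absolute implied constant. The instance does not depend on the head, so

$$\rho_{\rm cvx}(H)\le\frac{1+O(1/m)}J.$$

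Let $H\to\infty$ and then $m\to\infty$. □

### C.4 Complete warning windows

Anonymous (2027) count a failure only if its whole window is observed. The hard instances here and in Appendix B.2 can be made to meet this requirement. Delay the construction by $H$ uninformative steps, and add a never-failing type of weight $w'$. A rule within budget warns during the added steps with probability $O(1/w')$, independently of the type and the failure time. Its gain from these steps vanishes relative to $\mathrm{OPT}$ as $w'\to\infty$.

## D Proof of Proposition 1

Let $P=\Pr(T<\infty,\ I_{T-1}=1)=\mathbb E\sum_tI_th_t$. We first show that every rule satisfies

$$R(A^*)\le P+\theta F(A^*).\tag{14}$$

Fix $\tau$, and let $\sigma$ be the first decision time $t\ge\tau$ with $I_t=0$. If $\tau\in W$ and $I_{T-1}=0$, then $\sigma\in W$. Given $\mathcal F_\tau$, this has probability at most

$$\mathbb E[p_\sigma;\sigma<\infty\mid\mathcal F_\tau]\le\theta\,\mathbb E[1-p_\sigma;\sigma<\infty\mid\mathcal F_\tau]\le\theta\Pr(T>\tau+H\mid\mathcal F_\tau).$$

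Summing over the warnings of $A^*$ proves (14).

For either rule in the proposition, let $Z$ be the number of warnings in $W$. Warnings occur only when $I_t=1$, so $\theta F\le\mathbb EZ$.

**Two scores.** Here $\mathbb EZ=\mathbb E\sum_t\pi_tp_t=P$. Two times $j<t$ in $W$ satisfy $t<j+H$. Since $\pi_tp_t\le h_t$,

$$\mathbb E\binom Z2\le\mathbb E\sum_j\pi_j\sum_{j<t<j+H}h_t\le\mathbb E\sum_j\pi_jp_j=P.$$

Thus $\mathbb EZ^2\le3P$, and Cauchy–Schwarz gives $R\ge P/3$. Lemma 1 applies with $\alpha=\beta=3$ and $\gamma=1$.

**A timer.** Here $Z\le1$, so $\mathbb EZ=R$. If $I_{T-1}=1$, the rule warns at $T-1$ or has warned in the preceding $H-1$ steps. Hence $R\ge P$, and Lemma 1 applies with $\alpha=\beta=\gamma=1$. □
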